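\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{w_\star}
\newcommand{\svrg}{\textsc{SVRG OL}}
\newcommand{\ladder}{\textsc{Ladder}}
\DeclareMathOperator{\conv}{conv}

\title{Distributed Stochastic Optimization via Arbitrary Online Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutkosky and Busa-Fekete showed that variance reduction parallelizes an online learner as a black box, provided that its regret adapts to the size of the gradients. With $N$ samples they obtain a linear speedup on $N^{1/2}$ machines for AdaGrad-type learners, and on $N^{1/4}$ machines for less adaptive ones. We ask which learners can be parallelized, and on how many machines. It turns out that adaptivity is unnecessary, while the norm matters. Suppose the losses are smooth and convex and the expected gradient vanishes at the optimum. Then every learner with worst-case regret $O(\sqrt n)$ in $\ell_q$, $2\le q\le\infty$, admits a linear speedup on $N^{\min\{1/2,\,2/q\}}$ machines, up to logarithmic factors and with logarithmically many communication rounds. No black-box reduction achieves a larger exponent, even with unlimited communication. Our main tool works in every norm, makes three learner updates per step, and has no access to the domain. It turns regret $n^\alpha$ into regret $O(\sum_r a_{(r)}r^{\alpha-1})$, where $a_{(r)}$ is the $r$th largest gradient norm. We show that this conversion is optimal for every sequence of gradient norms.
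\end{abstract}

\section{Setup}\label{sec:setup}
Fix a norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$, and a convex set $W$. Given $N$ independent samples from an unknown distribution $\D$, we want to solve
\begin{equation}\label{eq:obj}
\min_{w\in W}F(w):=\E_{f\sim\D}[f(w)].
\end{equation}
Each $f$ is convex, satisfies $\|\nabla f\|_*\le G$ on $W$, and is $L$-smooth: $f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\frac L2\|y-x\|^2$ for all $x,y\in\R^d$. We assume that a minimizer $\x$ exists.

We are also handed an \emph{online learner} $\A$. This is a deterministic rule that maps vectors $z_1,\dots,z_{n-1}$ of dual norm at most one to a prediction $x_n\in W$. All we know about it is a worst-case regret bound. For some $\alpha\in[1/2,1)$ and $\psi>0$,
\begin{equation}\label{eq:base}
\sum_{s=1}^n z_s\cdot(x_s-u)\le\psi\,n^\alpha\qquad\text{for all $n$, all such sequences, and all $u\in W$.}
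\end{equation}
Running $\A$ on $N$ stochastic gradients and averaging its predictions gives expected suboptimality $G\psi N^{\alpha-1}$ in time $O(N)$. We say that a reduction has a \emph{linear speedup} on $m$ machines if it reaches suboptimality $\tilde O(N^{\alpha-1})$ in time $\tilde O(N/m)$. A gradient evaluation, a vector operation and an update of $\A$ each cost one unit of time. The notation $\tilde O$ hides logarithmic factors and constants that do not depend on $N$, $m$ or $d$.

The \svrg\ algorithm of Cutkosky and Busa-Fekete \cite{CB} is such a reduction for the Euclidean norm, but it needs more than \eqref{eq:base}. It supports $N^{1/2}$ machines if the regret is $O(\sqrt{\sum_s\|z_s\|^2})$, and $N^{1/4}$ machines if the regret is $O(\sqrt{\sum_s\|z_s\|})$ \cite[Theorems 2 and 6]{CB}. The learner used in their experiments is of the second kind. These results suggest that the available parallelism is determined by how adaptive the learner is. Is that so?

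We show that it is not. Suppose that $\nabla F(\x)=0$. This condition is also used in \cite[Lemma 3]{CB}, and we will see that without it there is no black-box speedup in general. For the $\ell_q$ norm with $2\le q\le\infty$, we prove that every learner satisfying \eqref{eq:base} admits a linear speedup on
\begin{equation}\label{eq:mstar}
m_\star=N^{\min\left\{\frac12,\ \frac1{q(1-\alpha)}\right\}}
\end{equation}
machines (Theorem \ref{thm:complexity}). We also prove that no black-box reduction improves this exponent (Theorem \ref{thm:lower}). For learners with $\sqrt n$ regret, the answer is therefore $\sqrt N$ machines when $q\le4$ and $N^{2/q}$ machines when $q>4$. In $\ell_\infty$ there are learners that admit no polynomial speedup at all.

\section{Prior Work}\label{sec:prior}
Minibatching \cite{DGSX} parallelizes serial methods whose guarantees depend on the gradient variance, at the cost of polynomially many communication rounds. Streaming versions \cite{FGKS,LJ} of SVRG \cite{JZ} avoid this cost by doing most of their work in a few large batches. \svrg\ \cite{CB} replaces their inner SGD loop by an adaptive online learner. It is the closest work to ours, and we reuse both its outer loop and its self-bounding analysis. Later adaptive variance-reduced methods, such as \cite{RJS}, analyze specific step-size rules. The lower bounds of \cite{WBSS} restrict communication and access to the losses. Ours restrict only access to the learner. Table \ref{tbl} compares the black-box guarantees.

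Our upper bound rests on making an arbitrary learner adaptive. It is known that a worst-case rate implies the \emph{existence} of an adaptive learner. Extending a theorem of Pisier \cite{Pisier}, Srebro, Sridharan and Tewari \cite{SST} show that regret $n^\alpha$ implies martingale type $p$ for every $p<1/\alpha$, and hence the existence of a good mirror descent regularizer. Rakhlin and Sridharan \cite{RS} reach $p=1/\alpha$ at the cost of a factor $\log n$. These arguments pass through suprema over martingales, and they do not run the given learner. Our conversion is explicit, and its loss at $p=1/\alpha$ is $(\log n)^{1-\alpha}$. The efficient reductions in \cite{CO,ZJCZ} obtain their gradient-dependent bounds from components that already have such bounds. For particular learners one can of course design an adaptive replacement, as \cite{CO} did for the parameter-free learners considered in \cite{CB}.

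We borrow several devices. Adding the subgradient of a distance to a learner's input appears in \cite{CB,CO}. Accounts that change multiplicatively are familiar from coin betting \cite{OP}. Our treatment of an unknown gradient scale follows \cite{C19}. Linking market makers of different liquidity by arbitrage is an idea from prediction markets \cite{DWPR}. Our lower bounds use the standard technique of coupling with an oracle that does not know a hidden parameter, as in \cite{Nem}.

Section \ref{sec:overview} outlines the argument. Section \ref{sec:ladder} gives the conversion, Section \ref{sec:svrg} combines it with variance reduction, and Section \ref{sec:complexity} derives the speedup. Section \ref{sec:lower} contains the lower bounds. Longer proofs are in the appendix.

\begin{table}[t]
\centering
\caption{Number of machines on which suboptimality $\tilde O(N^{-1/2})$ is reached in time $\tilde O(N/m)$. All rows use $O(\log N)$ communication rounds.}\label{tbl}
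\begin{tabular}{l|l|c|c}
\toprule
Reduction & Regret required of the learner & Norm & Machines\\
\midrule
\svrg\ \cite{CB} & $\sqrt{\sum_s\|z_s\|^2}$ & $\ell_2$ & $N^{1/2}$\\
\svrg\ \cite{CB} & $\sqrt{\sum_s\|z_s\|}$ & $\ell_2$ & $N^{1/4}$\\
\textbf{This work} & $\sqrt n$ & $\ell_q$, $2\le q\le4$ & $N^{1/2}$ (optimal)\\
\textbf{This work} & $\sqrt n$ & $\ell_q$, $4<q\le\infty$ & $N^{2/q}$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\section{Overview of Approach}\label{sec:overview}
\svrg\ (Algorithm \ref{alg:svrg} below) computes large batch gradients in parallel and uses them to shrink the gradients in $T$ serial steps. A learner that does not adapt need not profit from this. The following observation, proved in Appendix \ref{app:unwrapped}, shows that the dependence on adaptivity in \cite{CB} is a property of the algorithm and not of its analysis.

\begin{proposition}\label{prop:unwrapped}
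Let $W=[0,1]$ and let every sample be $f(w)=w^2/2$. There is a learner with regret at most $5\sqrt n$ for which \svrg\ has suboptimality at least $T^{-1/2}/2$. There is a learner with regret at most $6\sqrt{\sum_s|z_s|}$ for which it has suboptimality at least $T^{-2/3}/2$.
\end{proposition}

To reach $N^{-1/2}$, these learners need $T=\Omega(N)$ and $T=\Omega(N^{3/4})$ serial steps respectively. One would like to scale the gradients up before passing them on. However, variance-reduced gradients are small only in mean square, and an occasional one can still have norm comparable to $G$. One could instead keep a copy of the learner for each gradient size. But then we must choose a prediction before knowing which copy will receive the gradient, and the copies may disagree. We resolve this in four steps.
\begin{enumerate}
\item Suppose two copies predict $x$ and $x'$. Send them opposite vectors $\pm y$, where $y\cdot(x-x')=\|y\|_*\|x-x'\|$. Their total regret against \emph{every} comparator rises by $\|y\|_*\|x-x'\|$, while ours is unaffected. We record this amount as a credit.
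\item Use the prediction of a small-scale copy only when the credit covers its disagreement with the larger-scale copies. Otherwise make one such exchange.
\item Each exchange increases the credit by a fixed factor. This limits the number of exchanges and yields an adaptive regret bound (Section \ref{sec:ladder}).
\item Run \svrg\ on the result (Section \ref{sec:svrg}). The error in the batch gradient enters both through its variation over $W$ and through its dual norm. The second effect produces the dependence on $q$.
\end{enumerate}

\section{Adaptivity from a Worst-Case Guarantee}\label{sec:ladder}
In this section $g_1,\dots,g_T$ are arbitrary vectors, and $g_t$ may depend on our prediction $w_t$. The regret is $R_T(u)=\sum_tg_t\cdot(w_t-u)$. Let $a_{(1)}\ge\dots\ge a_{(T)}$ be the numbers $\|g_t\|_*$ in decreasing order, and define their Lorentz norm
\[
\Lambda=\sum_{r=1}^Ta_{(r)}\,r^{\alpha-1}.
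\]
Throughout, $C_\alpha$ denotes a constant depending only on $\alpha$.

Algorithm \ref{alg:ladder} maintains a power of two $H$ that bounds the gradient norms seen so far. Let $J=\lceil\log_2T\rceil$. The \emph{active scales} are $H,H/2,\dots,2^{-J}H$. Each active scale $\eta$ has its own copy of $\A$, whose current prediction is $x_\eta$. For each active $\eta<H$, \emph{link} $\eta$ joins copies $\eta$ and $2\eta$. The link has a gap $\gamma_\eta=\|x_\eta-x_{2\eta}\|$ and an account $B_\eta$, and it is \emph{open} if
\[
B_\eta\ge2H\gamma_\eta .
\]
We also allow the initial value $H=0$. In that case the algorithm outputs the first prediction of $\A$ until it sees a nonzero gradient, which it treats as an overflow.

\begin{algorithm}[t]
\caption{\ladder}\label{alg:ladder}
\begin{algorithmic}[1]
\State \textbf{Input:} learner $\A$, horizon $T$, parameter $\epsilon>0$, initial value of $H$.
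\State Start a copy of $\A$ at each active scale. Set $B_\eta\gets\epsilon\eta$ for each link.
\For{$t=1$ \textbf{to} $T$}
\State $\kappa\gets H$. While $\kappa>2^{-J}H$ and link $\kappa/2$ is open, set $\kappa\gets\kappa/2$.
\State Output $w_t=x_\kappa$ and receive $g_t$.
\If{$\|g_t\|_*>H$} \Comment{overflow}
\State $H\gets$ the smallest power of two that is at least $\|g_t\|_*$.
\State Discard inactive copies, start the missing ones, and keep the others.
\State Reset $B_\eta\gets\epsilon\eta$ for each link.
\Else
\State $\lambda\gets$ the smallest active scale that is at least $\max\{\kappa,\|g_t\|_*\}$.
\State $y_\lambda\gets g_t$, and $y_\eta\gets0$ for $\eta\ne\lambda$.
\State $B_\eta\gets B_\eta-\|g_t\|_*\gamma_\eta$ for each link with $\kappa\le\eta<\lambda$. \Comment{debits}
\If{$\kappa>2^{-J}H$} \Comment{trade on link $\kappa/2$}
\State Let $\eta=\kappa/2$. Choose $\xi$ with $\|\xi\|_*\le1$ and $\xi\cdot(x_\eta-x_\kappa)=\gamma_\eta$.
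\State $y_\eta\gets y_\eta+\eta\xi$, \quad $y_\kappa\gets y_\kappa-\eta\xi$, \quad $B_\eta\gets B_\eta+\eta\gamma_\eta$.
\EndIf
\State For each $\eta$ with $y_\eta\ne0$, send $y_\eta/(2\eta)$ to copy $\eta$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We always have $\|y_\eta\|_*\le\frac32\eta$, so each copy receives legal inputs. At most three copies are updated per step. The algorithm uses neither $W$ nor $\alpha$.

\begin{theorem}\label{thm:ladder}
Suppose \eqref{eq:base} holds for a particular comparator $u$, and let $\bar H$ be the final value of $H$. Then \ladder\ guarantees
\[
R_T(u)\le C_\alpha\psi\big(\Lambda+\bar H\log(e+\psi/\epsilon)\big)+2\epsilon\bar H+2\bar H\max_t\|w_t-u\|.
\]
The last term can be omitted if there is no overflow. In particular, if \eqref{eq:base} holds for all $u\in W$, and we take $\epsilon=\psi$ and start from $H=0$, then for all $u\in W$,
\begin{equation}\label{eq:adaptive}
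R_T(u)\le C_\alpha\psi\Lambda\le C_\alpha\psi\sqrt{\Gamma_T\sum_{t=1}^T\|g_t\|_*^2},\qquad\text{where }\Gamma_T=\sum_{r=1}^Tr^{2\alpha-2}.
\end{equation}
\end{theorem}

Here $\Gamma_T\le1+\ln T$ when $\alpha=1/2$, and $\Gamma_T\le T^{2\alpha-1}/(2\alpha-1)$ otherwise. H\"older's inequality also gives $\Lambda\le(1+\ln T)^{1-\alpha}(\sum_t\|g_t\|_*^{1/\alpha})^\alpha$. The first statement concerns one comparator at a time, so it covers unbounded domains and constants $\psi$ that depend on $u$.

The proof rests on two lemmas. \emph{Phase} $H$ consists of the steps that begin with a given value $H>0$. Let $B_{H,\eta}$ be the account of link $\eta$ at the end of phase $H$, before any reset. Let $n_\eta$ be the total number of updates of copy $\eta$. Since $H$ only increases, a discarded scale never returns, and $\sum_HH\le2\bar H$.

\begin{lemma}\label{lem:decomp}
The steps without overflow contribute at most $2\psi\sum_\eta\eta\,n_\eta^\alpha+2\epsilon\bar H-\sum_{H,\eta}B_{H,\eta}$ to $R_T(u)$.
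\end{lemma}
\begin{proof}
Consider such a step. Let $c$ be the amount credited by its trade, or zero if there is none. Then $\sum_\eta y_\eta\cdot(x_\eta-u)=g_t\cdot(x_\lambda-u)+c$. By the triangle inequality, $g_t\cdot(x_\kappa-x_\lambda)\le\|g_t\|_*\sum_{\kappa\le\eta<\lambda}\gamma_\eta$, which is the total debit. Hence
\[
g_t\cdot(w_t-u)\le\sum_\eta y_\eta\cdot(x_\eta-u)-\Big(\text{change in }\sum_\eta B_\eta\Big).
\]
Now sum over steps and apply \eqref{eq:base} to each copy. The accounts telescope within each phase, and at the start of phase $H$ their total is at most $\epsilon H$.
\end{proof}

\begin{lemma}\label{lem:count}
All accounts stay positive. Let $\tau_{H,\eta}$ be the number of trades on link $\eta$ in phase $H$. Let $P_{H,\eta}$ be the sum of $\|g_t\|_*$ over the steps of that phase with $\|g_t\|_*>\eta$. Then
\[
\tau_{H,\eta}\le\frac{2P_{H,\eta}}{\eta}+\frac{2H}{\eta}\log_2\frac{B_{H,\eta}}{\epsilon\eta}.
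\]
\end{lemma}
\begin{proof}
Only open links are debited. A debit therefore multiplies $B_\eta$ by at least $1-\|g_t\|_*/(2H)\ge2^{-\|g_t\|_*/H}$. It also requires $\lambda>\kappa$, and then the minimality of $\lambda$ gives $\|g_t\|_*>\lambda/2\ge\eta$. Trades occur only on links that are not open, so a trade multiplies $B_\eta$ by at least $1+\eta/(2H)\ge2^{\eta/(2H)}$. Thus $\log_2(B_{H,\eta}/(\epsilon\eta))\ge\tau_{H,\eta}\eta/(2H)-P_{H,\eta}/H$.
\end{proof}

So the final accounts increase the number of updates only logarithmically, while they decrease the regret bound linearly. Appendix \ref{app:ladder} completes the proof of Theorem \ref{thm:ladder} by summing over scales.

\section{SVRG with an Arbitrary Learner}\label{sec:svrg}
We now run \svrg\ with \ladder\ as its online learner, using $\epsilon=\psi$ and starting from $H=0$.

\begin{algorithm}[h]
\caption{\svrg\ \cite{CB} with doubling epochs}\label{alg:svrg}
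\begin{algorithmic}[1]
\State \textbf{Input:} an online learner, a batch size $\hat N$, and a number of epochs $K$. Let $T=2^K-1$.
\State Let $w_1$ be the learner's first prediction, and set $v_1\gets w_1$.
\For{$k=1$ \textbf{to} $K$}
\State In parallel, compute the average $\nabla\hat F(v_k)$ of $\nabla f(v_k)$ over $\hat N$ fresh samples.
\For{$t=2^{k-1}$ \textbf{to} $2^k-1$}
\State Draw a fresh sample $f_t$ and set $g_t\gets\nabla f_t(w_t)-\nabla f_t(v_k)+\nabla\hat F(v_k)$.
\State Send $g_t$ to the learner and obtain $w_{t+1}$.
\EndFor
\State $v_{k+1}\gets$ the average of $w_t$ over $2^{k-1}\le t<2^k$.
\EndFor
\State \textbf{Return} $\overline w=\frac1T\sum_{t=1}^Tw_t$.
\end{algorithmic}
\end{algorithm}

Let $b(v)=\nabla\hat F(v)-\nabla F(v)$ be the batch error at $v$, and let $\beta^2=\sup_{v\in W}\E\|b(v)\|_*^2$. In \cite{CB} the bias caused by $b(v)$ is bounded by $\|b(v)\|_*$ times the diameter of $W$. Outside Euclidean space this can be far larger than the serial rate. We instead bound it using the learner itself, by the usual passage from a regret bound to a martingale inequality (see \cite{RS}).

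\begin{lemma}\label{lem:width}
For every $v\in W$, we have $\E\sup_{u,u'\in W}b(v)\cdot(u-u')\le4G\psi\hat N^{\alpha-1}$.
\end{lemma}
\begin{proof}
Consider running $\A$ on $z_i=(\nabla f_i(v)-\nabla F(v))/(2G)$ for $i\le\hat N$. Since $\E[z_i\cdot x_i]=0$, inequality \eqref{eq:base} gives $\E\sup_u(-\sum_iz_i\cdot u)\le\psi\hat N^\alpha$. The same holds with $-z_i$ in place of $z_i$. Add the two bounds and multiply by $2G/\hat N$.
\end{proof}

\begin{theorem}\label{thm:svrg}
For every norm and every learner satisfying \eqref{eq:base}, \svrg\ with \ladder\ guarantees
\[
\E[F(\overline w)-F(\x)]\le C_\alpha\left(L\psi^2\frac{\Gamma_T}T+\psi\big(\beta+\|\nabla F(\x)\|_*\big)\sqrt{\frac{\Gamma_T}T}\right)+8G\psi\hat N^{\alpha-1}.
\]
\end{theorem}

The proof is in Appendix \ref{app:svrg}. Since $\Gamma_T/T=\tilde O(T^{2\alpha-2})$, the first term scales as the \emph{square} of the learner's own rate after $T$ steps. The algorithm is given neither $L$ nor $G$.

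\section{Time, Space and Communication Complexity}\label{sec:complexity}
Given $N$ samples and $m\le N/2$ machines, let $K$ be the largest integer with $T=2^K-1\le N/(2m)$, and let $\hat N=\lfloor N/(2K)\rfloor$. The algorithm then uses $K\hat N+T\le N$ samples. The batches take $K$ communication rounds and time $\tilde O(N/m)$. Each serial step takes at most three learner updates and $O(\log T)$ vector operations.

It remains to bound $\beta$. For the $\ell_q$ norm with $q\ge2$, a standard calculation (Appendix \ref{app:svrg}) gives
\begin{equation}\label{eq:beta}
\beta\le2G\hat N^{-1/q}.
\end{equation}
Substituting this into Theorem \ref{thm:svrg} proves our main upper bound.

\begin{theorem}\label{thm:complexity}
Let $\|\cdot\|$ be the $\ell_q$ norm with $2\le q\le\infty$, suppose that $\nabla F(\x)=0$, and let $\A$ satisfy \eqref{eq:base}. With the parameters above,
\[
\E[F(\overline w)-F(\x)]=\tilde O\left(L\psi^2\Big(\frac mN\Big)^{2-2\alpha}+G\psi N^{-1/q}\Big(\frac mN\Big)^{1-\alpha}+G\psi N^{\alpha-1}\right).
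\]
The algorithm takes time $\tilde O(N/m)$ and $O(\log N)$ communication rounds. One machine stores $O(\log N)$ copies of $\A$, and each of the others stores $O(1)$ vectors. In particular, the suboptimality is $\tilde O(N^{\alpha-1})$ whenever $m\le m_\star$.
\end{theorem}

Knowledge of $\psi$ is not essential. We always have $\|g_t\|_*\le3G$. By Theorem \ref{thm:ladder}, an arbitrary $\epsilon>0$ therefore adds only $O(G(\epsilon+\psi\log(e+\psi/\epsilon))/T)$ to the suboptimality. This is $O(N^{-1/2})$ when $m\le m_\star$.

\section{Limits of Black-Box Reductions}\label{sec:lower}
A \emph{black-box reduction} knows the dimension, the norm, and the constants $L,G,\psi,\alpha$. It sees all $N$ sample functions in full, and it may randomize and compute without limit. It is not given a description of $W$ or of $\A$. Instead it adaptively submits \emph{queries}. A query is a sequence of vectors in the dual unit ball, and the answer is the next prediction of $\A$ after that sequence. The reduction has \emph{depth} $T$ and \emph{budget} $Q$ if, whatever the answers, it submits at most $Q$ queries, each of length at most $T$, and then outputs a point $\hat w$.

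An algorithm that runs for time $T$ on $m$ machines has depth $T$ and budget $mT$. This is true even if it communicates for free, and even if it clones and rewinds the learner.

\begin{theorem}\label{thm:lower}
Let $2\le q\le\infty$, and consider instances in $\ell_q$ with $L=1$, $G=2$, $\psi=11$ and $\nabla F(\x)=0$. Fix a black-box reduction with depth $T$ and budget $Q$.
\begin{enumerate}
\item[(a)] If $\hat w\in W$ almost surely on all such instances, then on one of them
\[
\E[F(\hat w)-F(\x)]\ge T^{2\alpha-2}/8.
\]
\item[(b)] If $8QT\le\exp(2T^{1-\alpha}N^{2/q})$, then on one of them
\[
\E[F(\hat w)-F(\x)]\ge c_q\,N^{-1/q}\,T^{\alpha-1},
\]
where $c_q>0$ depends only on $q$. This holds even if $\hat w$ may lie outside $W$.
\end{enumerate}
\end{theorem}

These bounds match the first two terms of Theorem \ref{thm:complexity}. To see that the exponent in \eqref{eq:mstar} is optimal, take $m=N^\mu$ and $T=\tilde\Theta(N/m)$. If $\mu>1/2$, then (a) exceeds $N^{\alpha-1}$ by a power of $N$. If $1/(q(1-\alpha))<\mu\le1/2$, then the budget condition holds for large $N$, and (b) exceeds $N^{\alpha-1}$ by a power of $N$.

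The proof is in Appendix \ref{app:lower}. Part (a) is elementary and depends on the requirement that the output be feasible. Its example also shows that, without the assumption $\nabla F(\x)=0$, the suboptimality can be $T^{\alpha-1}/4$, which rules out any polynomial speedup. In part (b), the learner knows $\x$ but reveals it only when the regret bound forces it to. The samples determine a direction that is only weakly correlated with $\x$, and more than $T$ consecutive updates are needed before this correlation has any effect.

The conversion in Theorem \ref{thm:ladder} is also optimal. The following result is proved in Appendix \ref{app:lorentz}.

\begin{theorem}\label{thm:lorentz}
Fix $a_1,\dots,a_T\ge0$ and an integer $Q\ge1$, and use the $\ell_\infty$ norm in dimension $d=4T^2Q^2$. Consider a randomized online algorithm that predicts in $[-1,1]^d$, is not given $W$, and submits at most $Q$ queries of length at most $Q$ to $\A$. Then there are a domain $W\subseteq[-1,1]^d$, a learner satisfying \eqref{eq:base} with $\psi\le C_\alpha$, gradients with $\|g_t\|_1=a_t$, and a point $u\in W$ such that $\E[R_T(u)]\ge\Lambda/2$.
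\end{theorem}

For $\alpha=1/2$ and $a_t=t^{-1/2}$ we have $\Lambda=\sqrt{\Gamma_T\sum_ta_t^2}$. So no finite number of calls to the learner removes the factor $\sqrt{\log T}$ from \eqref{eq:adaptive} in general norms.

\section{Conclusion}
An online learner does not have to be adaptive to be parallelized by variance reduction. Logarithmically many copies of it can supply the missing adaptivity, and we have determined up to constants how much they can supply. What limits a black-box speedup, apart from the ceiling of $\sqrt N$ machines, is how accurately a batch estimates a gradient in the dual norm. Our upper bound holds in every norm, while the matching lower bound on the speedup is proved for $\ell_q$. We do not know whether logarithmically many copies are necessary, and we have not evaluated the method experimentally.

\newpage
\appendix
\begin{center}{\Large Supplementary material}\end{center}

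Appendix \ref{app:unwrapped} proves Proposition \ref{prop:unwrapped}. Appendices \ref{app:ladder} and \ref{app:svrg} prove the upper bounds, and Appendices \ref{app:lower} and \ref{app:lorentz} prove the lower bounds.

We use two standard facts about a closed convex set of Euclidean diameter at most $D$. If the gradients have Euclidean norm at most $G_0$, then projected online gradient descent (OGD) with step sizes $D/(G_0\sqrt s)$ has regret at most $\frac32DG_0\sqrt n$ for every $n$ \cite{Zin}. On an interval of length $D$, AdaGrad has regret at most $D\sqrt{2\sum_sz_s^2}$ \cite{DHS}.

\section{Proof of Proposition \ref{prop:unwrapped}}\label{app:unwrapped}
For $\rho\in\{1/4,1/3\}$, let the learner predict $x_s=s^{-\rho}$ as long as every gradient so far has equaled the corresponding prediction. After the first exception, it switches to a fresh instance of AdaGrad. On $f(w)=w^2/2$, Algorithm \ref{alg:svrg} produces $g_t=w_t$, so the switch never happens. Hence $\overline w\ge T^{-\rho}$, and the suboptimality is at least $T^{-2\rho}/2$.

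It remains to bound the regret on an arbitrary sequence. Over the $k\le n$ steps before the first exception, the regret is at most $\sum_{s\le k}s^{-2\rho}\le k^{1-2\rho}/(1-2\rho)$. For $\rho=1/4$ this is at most $2\sqrt n$. For $\rho=1/3$ it equals $3k^{1/3}$, which is at most $3\sqrt{\sum_s|z_s|}$ because $\sum_{s\le k}s^{-1/3}\ge k^{2/3}$. The exceptional step and AdaGrad together add at most $(1+\sqrt2)\sqrt{\sum_s|z_s|}$, and $\sum_s|z_s|\le n$. \qed

\section{Proof of Theorem \ref{thm:ladder}}\label{app:ladder}
Sums over $\eta$ alone range over all integer powers of two. Sums over $(H,\eta)$ range over phases and their links. Define
\[
M(\eta)=\frac1\eta\sum_{t:\,\|g_t\|_*>\eta}\|g_t\|_*,\qquad S=\sum_\eta\eta M(\eta)^\alpha,\qquad\ell_{H,\eta}=\log_2^+\frac{B_{H,\eta}}{\epsilon\eta},
\]
where $\log_2^+=\max\{0,\log_2\}$. We repeatedly use the subadditivity of $x\mapsto x^\alpha$.

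\begin{lemma}\label{lem:S}
$S\le4\Lambda/(1-2^{\alpha-1})$.
\end{lemma}
\begin{proof}
Let $\chi(x)$ be the number of steps with $\|g_t\|_*>x$. Then $M(\eta)\le\sum_{i\ge0}2^{i+1}\chi(2^i\eta)$, so
\[
S\le2\sum_{i\ge0}2^{-i(1-\alpha)}\sum_\eta(2^i\eta)\chi(2^i\eta)^\alpha=\frac2{1-2^{\alpha-1}}\sum_\eta\eta\chi(\eta)^\alpha .
\]
Since $\chi$ is nonincreasing, $\eta\chi(\eta)^\alpha\le2\int_{\eta/2}^\eta\chi^\alpha$. Finally,
\[
\int_0^\infty\chi^\alpha=\sum_ra_{(r)}\big(r^\alpha-(r-1)^\alpha\big)\le\Lambda,
\]
because $(r-1)^\alpha\ge(r-1)r^{\alpha-1}$.
\end{proof}

Let $\tau_\eta=\sum_H\tau_{H,\eta}$. Lemma \ref{lem:count} gives $\tau_\eta\le2M(\eta)+\sum_H(2H/\eta)\ell_{H,\eta}$. Using $\ell^\alpha\le1+\ell$, we obtain
\begin{equation}\label{eq:trades}
\sum_\eta\eta\tau_\eta^\alpha\le2S+2\sum_{H,\eta}\eta(H/\eta)^\alpha(1+\ell_{H,\eta}).
\end{equation}
Copy $\eta$ is updated only in the following situations.
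\begin{enumerate}
\item There is a trade on link $\eta$ or on link $\eta/2$. This happens $\tau_\eta+\tau_{\eta/2}$ times.
\item We have $\eta=\lambda>\kappa$. Then $\|g_t\|_*>\eta/2$, so this happens at most $M(\eta/2)$ times.
\item We have $\eta=\lambda=\kappa=2^{-J}H$. This happens at most $T\le2^J$ times, and for only one scale in each phase.
\end{enumerate}
Therefore
\[
\sum_\eta\eta n_\eta^\alpha\le3\sum_\eta\eta\tau_\eta^\alpha+2S+\sum_H2^{-J}HT^\alpha\le3\sum_\eta\eta\tau_\eta^\alpha+2S+2\bar H.
\]
Put $c_{H,\eta}=12\psi\eta(H/\eta)^\alpha$. By Lemma \ref{lem:decomp} and \eqref{eq:trades}, the steps without overflow contribute at most
\begin{equation}\label{eq:almost}
16\psi S+4\psi\bar H+2\epsilon\bar H+\sum_{H,\eta}\big(c_{H,\eta}(1+\ell_{H,\eta})-B_{H,\eta}\big).
\end{equation}
For $B,c>0$, the inequality $\log_2^+x\le x$ gives
\[
c\log_2^+\frac B{\epsilon\eta}\le c\log_2^+\frac c{\epsilon\eta}+c\log_2^+\frac Bc\le c\log_2^+\frac c{\epsilon\eta}+B.
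\]
For $\eta=2^{-i}H$ we have $c_{H,\eta}=12\psi H2^{-i(1-\alpha)}$ and $\log_2^+(c_{H,\eta}/(\epsilon\eta))\le4+i+\log_2^+(\psi/\epsilon)$. So the last sum in \eqref{eq:almost} is at most
\[
24\psi\bar H\sum_{i\ge1}2^{-i(1-\alpha)}\big(5+i+\log_2^+(\psi/\epsilon)\big)\le C_\alpha\psi\bar H\log(e+\psi/\epsilon).
\]
At an overflow, $\|g_t\|_*$ is at most the new value of $H$. These steps therefore contribute at most $2\bar H\max_t\|w_t-u\|$ in total. Together with Lemma \ref{lem:S}, this proves the first statement.

For the second statement, \eqref{eq:base} with $n=1$ gives $\|x_1-u\|\le\psi$ for all $u\in W$. Thus $W$ has diameter at most $2\psi$. Starting from $H=0$ ensures that $\bar H\le2a_{(1)}\le2\Lambda$. With $\epsilon=\psi$, every term is then at most $C_\alpha\psi\Lambda$. The last inequality in \eqref{eq:adaptive} is Cauchy--Schwarz. \qed

\section{Proofs from Sections \ref{sec:svrg} and \ref{sec:complexity}}\label{app:svrg}
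Write $\Delta(w)=F(w)-F(\x)$. We first record the usual variance-reduction lemma \cite{JZ} for a general norm.

\begin{lemma}\label{lem:smooth}
For $w\in W$, both $\E\|\nabla f(w)-\nabla f(\x)\|_*^2$ and $\|\nabla F(w)-\nabla F(\x)\|_*^2$ are at most $2L\Delta(w)$.
\end{lemma}
\begin{proof}
The function $h(y)=f(y)-f(\x)-\nabla f(\x)\cdot(y-\x)$ is nonnegative and $L$-smooth on $\R^d$. Minimizing its quadratic upper bound at $w$ gives $0\le h(w)-\|\nabla h(w)\|_*^2/(2L)$. By optimality of $\x$ we have $\nabla F(\x)\cdot(w-\x)\ge0$, so $\E h(w)\le\Delta(w)$. This proves the first bound, and the second follows from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:svrg}]
Let $X=\sum_{t=1}^T\E\Delta(w_t)$, which is finite because $W$ is bounded. Let $b_k=\nabla\hat F(v_k)-\nabla F(v_k)$ and $\bar\beta=\beta+\|\nabla F(\x)\|_*$.

For $t$ in epoch $k$, the sample $f_t$ is independent of $w_t$, $v_k$ and $b_k$. So the conditional mean of $g_t$ is $\nabla F(w_t)+b_k$. The batch in epoch $k$ is independent of $v_k\in W$. Convexity and Lemma \ref{lem:width} therefore give
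\begin{equation}\label{eq:X}
X\le\E R_T(\x)+4TG\psi\hat N^{\alpha-1}.
\end{equation}
Next, write $g_t$ as
\[
[\nabla f_t(w_t)-\nabla f_t(\x)]-[\nabla f_t(v_k)-\nabla f_t(\x)]+[\nabla F(v_k)-\nabla F(\x)]+[b_k+\nabla F(\x)].
\]
By Lemma \ref{lem:smooth},
\[
\E\|g_t\|_*^2\le8L\,\E\Delta(w_t)+16L\,\E\Delta(v_k)+4\bar\beta^2.
\]
We have $v_1=w_1$, and each later $v_k$ is the average over the preceding epoch, which is half as long as epoch $k$. Jensen's inequality gives $\sum_k2^{k-1}\E\Delta(v_k)\le\E\Delta(w_1)+2X\le3X$. Hence $\sum_t\E\|g_t\|_*^2\le56LX+4T\bar\beta^2$.

Let $C$ be the constant in \eqref{eq:adaptive}. Combining \eqref{eq:adaptive}, \eqref{eq:X} and Jensen's inequality,
\[
X\le C\psi\sqrt{56L\Gamma_TX}+2C\psi\bar\beta\sqrt{T\Gamma_T}+4TG\psi\hat N^{\alpha-1}.
\]
The first term on the right is at most $X/2+28C^2L\psi^2\Gamma_T$. Rearrange and use $\E\Delta(\overline w)\le X/T$.
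\end{proof}

\begin{proof}[Proof of \eqref{eq:beta}]
Let $p\in[1,2]$ satisfy $1/p+1/q=1$. Take fixed vectors $h_1,\dots,h_{\hat N}$ with $\|h_i\|_p\le G$ and independent uniform signs $\sigma_i$. The triangle inequality in $L^{2/p}$ gives
\[
\Big(\E\Big\|\sum_i\sigma_ih_i\Big\|_p^2\Big)^{p/2}\le\sum_{j=1}^d\Big(\sum_ih_{i,j}^2\Big)^{p/2}\le\sum_i\|h_i\|_p^p\le\hat NG^p .
\]
By symmetrization, $\beta\le2G\hat N^{1/p-1}=2G\hat N^{-1/q}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{Part (a)}
Let $d=1$ and $\delta=T^{\alpha-1}/2$. For $\sigma\in\{\pm1\}$, let $W_\sigma$ be the segment from $0$ to $\sigma\delta$. A sample is $f(w)=w^2/2-yw$, where $y\in\{\pm1\}$ has mean $\sigma\delta$. Then $\x=\sigma\delta$ and $F'(\x)=0$, and the losses satisfy our assumptions with $L=1$ and $G=2$.

The learner's first $T+1$ predictions are $0$, after which it runs OGD on $W_\sigma$. Since $\delta n\le n^\alpha$ for $n\le T+1$, its regret is at most $n^\alpha+\frac32\delta\sqrt n\le2n^\alpha$ for all $n$.

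Every query is answered by $0$ under both signs, and every sequence of labels has positive probability under both signs. Hence $\hat w\in W_1\cap W_{-1}=\{0\}$ almost surely, and the suboptimality is $\delta^2/2$. \qed

If we drop the condition $\nabla F(\x)=0$, we may instead take $f(w)=-yw$ with $\E y=\sigma/2$. The same argument then gives suboptimality $\delta/2=T^{\alpha-1}/4$, as claimed in Section \ref{sec:lower}.

\subsection{Part (b)}
For $q<\infty$, set $d=2N$ and $\nu=2q$. For $q=\infty$, set $d=4N^2$ and $\nu=4$. Let $p$ be the dual exponent, and put
\[
\theta=d^{-1/q},\qquad\delta=\sqrt{T^{\alpha-1}/\nu}\le1/2 .
\]

\paragraph{The losses.}
Draw $\sigma$ uniformly from $\{\pm1\}^d$. Let $U$ be the Euclidean unit ball, and set
\[
\x=\delta\theta\sigma,\qquad W=\conv(U\cup\{\x\}).
\]
Since $\|\x\|_q=\delta$ and $q\ge2$, the set $W$ lies in the unit ball of $\ell_q$. To draw a sample, choose $i$ uniformly from $\{1,\dots,d\}$, choose $y\in\{\pm1\}$ with mean $\delta\sigma_i$, and let
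\[
f(w)=\frac{\|w\|_2^2}{2\theta d}-yw_i .
\]
H\"older's inequality gives $\|w\|_2^2\le\theta^2d\|w\|_q^2$ and $\|w\|_p\le\theta^2d\|w\|_q$. So $f$ is $\theta$-smooth, with $\theta\le1$, and $\|\nabla f\|_p\le2$ on $W$. Moreover $\nabla F(\x)=0$, and
\begin{equation}\label{eq:excess}
F(w)-F(\x)=\frac{\|w-\x\|_2^2}{2\theta d}\qquad\text{for all }w\in\R^d.
\end{equation}

\paragraph{The learner.}
Let $Z_n=z_1+\dots+z_n$. The learner runs OGD on $U$ up to and including the first step $n$ at which
\begin{equation}\label{eq:switch}
-Z_n\cdot\x>\|Z_n\|_2+n^\alpha .
\end{equation}
After that step it runs OGD on $\conv((U\times\{0\})\cup\{(0,1)\})\subset\R^d\times\R$ with gradients $(z_s,z_s\cdot\x)$. When the iterate is $(x,c)$, it predicts $x+c\x$. This linear map sends the lifted set onto $W$.

We check \eqref{eq:base}. Note that $\|z_s\|_2\le\|z_s\|_p\le1$. As long as \eqref{eq:switch} has not occurred, OGD gives $\sum_{s\le n}z_s\cdot x_s\le3\sqrt n-\|Z_n\|_2$. So the regret is at most $3\sqrt n+n^\alpha$ against $\x$ and against every point of $U$, and hence against every point of $W$. The step at which \eqref{eq:switch} first occurs adds at most $2$. The later steps add at most $3\sqrt{2n}$. The total is at most $11n^\alpha$.

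\paragraph{The reduction is unlikely to cause a switch.}
Consider an auxiliary run of the reduction with the same samples and random bits, in which every query is answered by OGD on $U$. This run depends on $\sigma$ only through the samples. If no prefix of any of its queries satisfies \eqref{eq:switch}, then by induction on the queries it coincides with the real run.

Let $N_i$ be the number of samples with index $i$, and let $\mathcal E$ be the event $\theta\|(N_1,\dots,N_d)\|_q\le\nu$. We claim that $\Pr(\mathcal E)\ge7/8$. For $q=\infty$, some two samples share an index with probability at most $N^2/(2d)=1/8$. For $q<\infty$, we have $\E e^{N_i}\le e^{(e-1)/2}\le e$ and $x^q\le(q/e)^qe^x$. Thus $\E[\theta^q\sum_iN_i^q]\le e(q/e)^q$, and Markov's inequality bounds the failure probability by $e/(2e)^q<1/8$.

Now condition on the samples and the random bits, which fixes the auxiliary run. The signs $\sigma_i$ remain independent. If $k_i$ is the sum of the labels with index $i$, then Bayes' rule shows that $\sigma_i$ has conditional mean $\tanh(k_i\operatorname{artanh}\delta)$. Its absolute value is at most $\delta N_i$, because $\tanh$ is subadditive on $[0,\infty)$. Let $\tilde w$ be the conditional mean of $\x$. On $\mathcal E$ we get $\|\tilde w\|_q\le\delta^2\nu=T^{\alpha-1}$. Every query prefix, of length $n\le T$, therefore satisfies
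\[
|Z_n\cdot\tilde w|\le nT^{\alpha-1}\le n^\alpha .
\]
So \eqref{eq:switch} requires $-Z_n\cdot(\x-\tilde w)>\|Z_n\|_2$. By Hoeffding's inequality, this has conditional probability at most
\[
\exp\Big(-\frac1{2\delta^2\theta^2}\Big)\le\exp\big(-2T^{1-\alpha}N^{2/q}\big)\le\frac1{8QT}.
\]
There are at most $QT$ nonempty prefixes. Including the failure of $\mathcal E$, the two runs differ with probability at most $1/4$.

\paragraph{The error.}
At least $d/2$ indices appear in no sample. Under the same conditioning, their signs are independent and uniform, and the auxiliary output is fixed. With probability at least $1/2$, at least half of these signs disagree with the sign of the corresponding output coordinate, where we count zero as positive. Each such coordinate is at distance at least $\delta\theta$ from that of $\x$.

Hence, with probability at least $1/4$, the real output has at least $d/4$ such coordinates, and \eqref{eq:excess} is at least $\delta^2\theta/8$. Since \eqref{eq:excess} is always nonnegative,
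\[
\E[F(\hat w)-F(\x)]\ge\frac{\delta^2\theta}{32}\ge\frac{N^{-1/q}T^{\alpha-1}}{32\sqrt2\,\nu}.
\]
This holds on average over $\sigma$, and therefore for some $\sigma$. \qed

\section{Proof of Theorem \ref{thm:lorentz}}\label{app:lorentz}
Let $r_t$ be the rank of $a_t$ in decreasing order, with ties broken arbitrarily. Put $\delta_t=r_t^{\alpha-1}\in[1/T,1]$, so that $\Lambda=\sum_ta_t\delta_t$. We start with a weighted version of the binary tree factorization of prefix sums.

\begin{lemma}\label{lem:factor}
Let $c=(1-2^{\alpha-1})^{-2}$. There are Euclidean vectors $\phi_1,\dots,\phi_T$ and $\pi^0,\dots,\pi^T$, each of squared norm at most $c$, such that $\phi_t\cdot\pi^k=\delta_t\mathbf 1[t\le k]$.
\end{lemma}
\begin{proof}
For each $j\ge0$, place the indices $t$ with $2^j\le r_t<2^{j+1}$, in increasing order, at the leftmost leaves of a complete binary tree of depth $j$. Use one coordinate for each node of each tree, and let $\omega_j=2^{-j(1-\alpha)/2}$.

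In tree $j$, the leaves with $t\le k$ form a disjoint union of the leaf sets of at most $j+1$ subtrees. Let $\pi^k$ equal $\omega_j$ at the roots of these subtrees. For $t$ in tree $j$, let $\phi_t$ equal $\delta_t/\omega_j\le\omega_j$ on the $j+1$ nodes from the root to leaf $t$. All other entries are zero. This path meets exactly one of the chosen roots if $t\le k$, and none otherwise. Each squared norm is at most $\sum_j(j+1)\omega_j^2=c$.
\end{proof}

\paragraph{The instance.}
Split the coordinates into $T$ blocks of size $4TQ^2$. Independently for each $t$, choose a uniform coordinate $i_t$ in block $t$ and a uniform sign $\sigma_t$. Set
\[
u^k=\sum_{t\le k}\sigma_t\delta_te_{i_t},\qquad W=\conv\{u^0,\dots,u^T\},\qquad g_t=-a_t\sigma_te_{i_t}.
\]

\paragraph{The learner.}
Call coordinate $i$ \emph{heavy} before step $s$ if $\sum_{s'<s}|z_{s',i}|\ge1$. Let $k_s$ be the largest $t$ for which $i_t$ is heavy before step $s$, or $0$ if there is none. The learner runs OGD on $\conv\{\pi^0,\dots,\pi^T\}$, with iterates $\pi_s$. Its prediction $x_s$ and the gradient $\zeta_s$ that it passes to OGD are
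\[
x_s=\sum_{t\le k_s}\sigma_t(\phi_t\cdot\pi_s)e_{i_t},\qquad\zeta_s=\sum_{t\le k_s}\sigma_tz_{s,i_t}\phi_t .
\]
By Lemma \ref{lem:factor}, $x_s$ is a convex combination of the points $u^{\min\{k,k_s\}}$, so it lies in $W$. Also $\|\zeta_s\|_2\le\sqrt c$, and for every $k$,
\[
z_s\cdot(x_s-u^k)\le\zeta_s\cdot(\pi_s-\pi^k)+\sum_{t>k_s}\delta_t|z_{s,i_t}|.
\]
Summed over $s\le n$, the first term is at most $3c\sqrt n$. The second term sums to $\sum_t\delta_t\mu_t$, where $\mu_t=\sum_{s\le n:\,k_s<t}|z_{s,i_t}|$. We have $\sum_t\mu_t\le n$. We also have $\mu_t\le2$, since $k_s<t$ implies that $i_t$ is not yet heavy. Hence $\sum_t\delta_t\mu_t\le2\sum_{r\le n}r^{\alpha-1}\le4n^\alpha$. So \eqref{eq:base} holds with $\psi=3c+4$.

\paragraph{The regret.}
Fix $t$. Modify the learner by using only $i_1,\dots,i_{t-1}$ in the definition of $k_s$. Run the online algorithm with this learner and the same random bits until it makes its $t$th prediction, which we call $w_t'$. This run is independent of $(i_{t'},\sigma_{t'})$ for all $t'\ge t$. In particular, $\E[\sigma_tw'_{t,i_t}]=0$.

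Each query makes at most $Q$ coordinates heavy, so at most $Q^2$ coordinates are heavy in any query of this run. Unless one of $i_t,\dots,i_T$ is among them, the real run is identical up to its $t$th prediction. That exception has probability at most $Q^2/(4TQ^2)=1/(4T)$. Since predictions lie in $[-1,1]^d$, we get $\E[\sigma_tw_{t,i_t}]\le1/(2T)\le\delta_t/2$. Therefore
\[
\E R_T(u^T)=\sum_{t=1}^Ta_t\big(\delta_t-\E[\sigma_tw_{t,i_t}]\big)\ge\Lambda/2 .
\]
Some fixed choice of the coordinates and signs attains at least this average. \qed

\end{document}
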